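# Injective almost periodic curves on surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the structure of injective almost periodic curves on an arbitrary surface. After a change of time, such a curve is the homeomorphic image of an irrational line on the torus, or the homeomorphic image of the projection of such a line to the sphere by the Weierstrass $\wp$-function, or the image of a line in a solenoid under a map which identifies $x$ with $-x$ and makes no other identifications on a residual set. For injective curves obtained by observing a minimal flow on a compact locally connected metric space, only the first two possibilities occur. In particular every quasi-periodic plane curve intersects itself, whereas there are entire almost periodic functions which are injective on the real line. We also determine the possible frequency modules, and we show that the hull of an injective uniformly recurrent curve on the sphere contains the same curve traversed backwards.

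## 1. Introduction and motivation

By a *surface* we mean a connected metrisable $2$-manifold without boundary, and by a *curve* on a surface $S$ we mean a continuous function $\phi\colon\mathbb R\to S$. A curve is *quasi-periodic* if $\phi(t)=F(t\omega)$ for some continuous $F\colon\mathbb T^n\to S$ and some $\omega\in\mathbb R^n$. It is *almost periodic* if it has such a representation with a compact abelian group in place of $\mathbb T^n$.

An almost periodic trajectory of a flow on the sphere is periodic or constant, by the Poincaré–Bendixson theorem. Bochi and Morris [BM] recently extended that theorem to Bebutov shifts, which are compact shift-invariant families of curves, under the hypothesis that curves may be concatenated where they meet. They give two examples to show that this hypothesis is needed. The first is quasi-periodic, but its curves intersect themselves. The second consists of injective curves, but comes from the unstable lamination of the Plykin attractor. Comparing the two suggests a question which we have not seen asked.

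**Question 1.1.** Which quasi-periodic, or almost periodic, curves on a surface are injective? Are there any in the plane?

Classical objects supply three kinds of example. The first is an irrational line $z+t\omega$ on $\mathbb T^2$. The second is its image in the sphere $\mathbb T^2/\pm$, that is, the curve $\wp(z+t\omega)$. This is injective provided that $2z\notin\mathbb R\omega$ in $\mathbb T^2$. It is dense in the sphere, so it does not give a quasi-periodic curve in the plane. For the third, replace $\mathbb T^2$ by a solenoid $H$. The quotient $H/\pm$ is a Knaster continuum (see [Be]), which is arc-like and therefore embeds in the plane [Bi]. The image of a typical line of $H$ is then an injective almost periodic plane curve.

Our main result, Theorem 2.3, is that every injective almost periodic curve comes from one of these three models. Consequently the sphere and the torus are the only surfaces which carry an injective quasi-periodic curve. Theorem 2.4 shows that this conclusion does not depend on the group structure: it holds for curves obtained from any minimal flow on a compact locally connected metric space, such as a minimal nilflow or the horocycle flow of a closed hyperbolic surface.

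The closest earlier result is [BM, Theorem 2.8]. It says that an injective recurrent curve on the sphere has small arcs whose endpoints are approximately joined, in the opposite order, by other small arcs of the curve. Under the stronger hypothesis of uniform recurrence we improve this to an exact reversal of the whole curve (Theorem 2.5). Among other related work, Fenchel and Jessen [FJ] studied almost periodic motions on surfaces up to homotopy, which does not detect self-intersections in the plane. Cartwright [Ca] bounded the number of independent frequencies of an almost periodic trajectory of a flow. Fokkink and Oversteegen [FO] analysed plane continua which are locally the product of a Cantor set and an arc, and Lipham [Li] studied one-to-one images of the line as composants of continua. Self-intersections of periodic trigonometric curves are counted in [KK].

In Question 1.1 there is neither a flow on the surface nor a lamination. A limit of translates of an injective curve can pause, turn back along itself, or merge with another such limit, and no differentiability is available. In §2 we deal with these phenomena and prove the main theorems. In §3 we give applications, including the list of possible frequency modules, and in §4 we mention some remaining problems.

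## 2. The structure of injective recurrent curves

### 2.1. Principal definitions and results

Fix a surface $S$ with a metric $d$, and give $C(\mathbb R,S)$ the compact-open topology. Write
$$(\sigma^\tau\psi)(t)=\psi(t+\tau),\qquad (J\psi)(t)=\psi(-t),\qquad \operatorname{ev}(\psi)=\psi(0).$$

**Definition 2.1.** A (two-sided) *Bebutov shift* is a nonempty compact subset of $C(\mathbb R,S)$ which is invariant under every $\sigma^\tau$. The *hull* of a curve is the closure of its orbit. A curve is *uniformly recurrent* if its hull is a minimal Bebutov shift.

The elements of a Bebutov shift are uniformly equicontinuous. If $\Phi$ is a minimal flow on a compact metric space $X$ and $F\colon X\to S$ is continuous, then each curve $t\mapsto F(\Phi^tx)$ is uniformly recurrent, and its hull is the set of all these curves.

**Definition 2.2.** A *Kronecker flow* $(G,\iota)$ is a compact metrisable abelian group $G$ with a continuous homomorphism $\iota\colon\mathbb R\to G$ having dense image, acting by $g\mapsto g+\iota(t)$. A curve is *almost periodic* if it equals $F\circ\iota$ for some Kronecker flow and some continuous $F\colon G\to S$.

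For $S=\mathbb C$ this is Bohr's notion. We identify a character $\gamma$ of $G$ with the number $\lambda$ for which $\gamma(\iota(t))=e^{i\lambda t}$, so that $\widehat G$ is a countable subgroup of $\mathbb R$. The map $\iota$ is injective if and only if $\widehat G$ is not cyclic. We call $G$ a *solenoid* if $\widehat G$ is non-cyclic of rank one. After dividing $G$ by the group of periods of $F$, the map $g\mapsto F(g+\iota(\cdot))$ identifies $G$ with the hull of the curve, and $\widehat G$ is then the *frequency module* of the curve.

**Theorem 2.3.** *Let $\phi\colon\mathbb R\to S$ be injective and almost periodic. Then*
$$\phi(t)=f\big(z+\iota(t+b(t))\big),$$
*where $(H,\iota)$ is a Kronecker flow with $\widehat H$ contained in the frequency module of $\phi$, $z\in H$, $b$ is a real almost periodic function with $t+b(t)$ strictly increasing, and $f\colon H\to S$ is continuous and satisfies one of the following:*

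1. *$H=\mathbb T^2$ and $f$ is a homeomorphism onto $S$;*
2. *$H=\mathbb T^2$, $f$ is even, and $f$ induces a homeomorphism of the sphere $\mathbb T^2/\pm$ onto $S$;*
3. *$H$ is a solenoid, $f$ is even, and there is a residual set $R\subseteq H$ such that $f(x)=f(y)$ with $x,y\in R$ implies $y=\pm x$.*

In case (3) we do not assert that $f$ embeds the whole of $H/\pm$.

**Theorem 2.4.** *Let $\Phi$ be a minimal flow on a compact locally connected metric space $X$, and let $F\colon X\to S$ be continuous. Suppose that $\phi(t)=F(\Phi^tx)$ is injective for some $x\in X$. Then $\phi(t)=f(z+\tau(t)\omega)$, where $z\in\mathbb T^2$, the vector $\omega\in\mathbb R^2$ has rationally independent coordinates, $\tau$ is an increasing homeomorphism of $\mathbb R$, and $f\colon\mathbb T^2\to S$ is as in case (1) or (2) of Theorem 2.3. In particular $S$ is a torus or a sphere, and $F$ is surjective.*

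The evenness of $f$ in case (3) comes from the following general fact.

**Theorem 2.5.** *Let $S$ be $S^2$ or $\mathbb{RP}^2$, and let $\phi\colon\mathbb R\to S$ be injective and uniformly recurrent. Then there is a non-increasing surjection $\alpha\colon\mathbb R\to\mathbb R$ such that $\phi\circ\alpha$ belongs to the hull of $\phi$.*

Apart from classical facts, which are stated where they are used, we rely on two results.

**Proposition 2.6** ([BM, Proposition 2.10]). *Let $D_1,D_2,D_3\subset S^2$ be pairwise disjoint closed topological discs. If an oriented Jordan curve has two disjoint subarcs which run from $\operatorname{int}D_1$ to $\operatorname{int}D_2$ and avoid $D_3$, then it has a subarc which runs from $\operatorname{int}D_2$ to $\operatorname{int}D_1$ and avoids $D_3$.*

**Theorem 2.7** (Blokh, Oversteegen and Tymchatyn [BOT]). *Let $g$ be a continuous map from a closed surface to a surface. If all fibres of $g$ are totally disconnected, and the points $x$ with $g^{-1}(g(x))=\{x\}$ are dense, then $g$ is a homeomorphism.*

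Our strategy is as follows. In §2.2 we reparametrise all curves in the hull in a consistent way, obtaining a new minimal shift $\mathfrak Y$. In §2.3 we prove Theorem 2.5 by applying Proposition 2.6 to a path which oscillates as much as possible. In §2.4 we show that two generic curves of $\mathfrak Y$ meet only if they coincide up to translation and reversal, and we deduce a criterion for $\mathfrak Y$ to be a surface. In §2.5 we show that in the almost periodic case $\mathfrak Y$ is a time change of a Kronecker flow. Theorems 2.4 and 2.3 are derived in §2.6 and §2.7.

For the rest of §2, $\phi$ is an injective uniformly recurrent curve, $\mathfrak X$ is its hull, and $Z=\operatorname{ev}(\mathfrak X)$. Thus $Z$ is a continuum with more than one point.

### 2.2. A normal parametrisation

We need a substitute for arc length which is continuous under uniform convergence. The idea of such a parametrisation goes back to Whitney [Wh] and Morse [Mo]. We construct one by counting crossings, as for the Banach indicatrix.

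**Proposition 2.8.** *There are a minimal Bebutov shift $\mathfrak Y$, a continuous surjection $\psi\mapsto\psi^*$ from $\mathfrak X$ to $\mathfrak Y$, and a continuous function $(\psi,t)\mapsto\ell_\psi(t)$ on $\mathfrak X\times\mathbb R$, such that each $\ell_\psi$ is a non-decreasing surjection of $\mathbb R$ fixing $0$, and*
$$\psi=\psi^*\circ\ell_\psi,\qquad(\sigma^t\psi)^*=\sigma^{\ell_\psi(t)}\psi^*.\tag{2.1}$$
*Moreover:*

- **(N1)** *No element of $\mathfrak Y$ is constant on a nondegenerate interval.*
- **(N2)** *If $\psi,\chi\in\mathfrak Y$ and $\chi=\psi\circ\alpha$ for a monotone surjection $\alpha\colon\mathbb R\to\mathbb R$, then $\alpha$ is an isometry.*
- **(N3)** *The continuous functions $\alpha\colon I\to\mathbb R$, defined on intervals, which satisfy $\chi|_I=\psi\circ\alpha$ for some $\psi,\chi\in\mathfrak Y$ have a common modulus of continuity.*

*Proof.* Let $\mathscr A$ be the set of curves in $Z$ which map every half-line to a dense subset of $Z$. By minimality $\mathfrak X\subseteq\mathscr A$. Choose continuous surjections $u_k\colon Z\to[0,1]$, $k\ge1$, which separate points.

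Let $\psi\in\mathscr A$, $v=u_k\circ\psi$ and $0<a<b<1$. A *crossing* is an interval $[p,q]$ such that $\{v(p),v(q)\}=\{a,b\}$ and $a<v<b$ on $(p,q)$. For a compact interval $I$, let $N_{k,a,b}(\psi;I)$ be the number of endpoints of crossings which lie in $I$.

Suppose that neither $a$ nor $b$ is a local extreme value of $v$ or a value of $v$ at an endpoint of $I$. This excludes only countably many levels. We claim that $N_{k,a,b}(\psi;I)$ is then unchanged by small perturbations of $(a,b,\psi,I)$. Enclose $I$ in the interior of a compact interval at whose ends $v\notin[a,b]$. This interval contains finitely many crossings, and they are pairwise disjoint. The function $v$ leaves $[a,b]$ arbitrarily close to both ends of each crossing, so each crossing persists with nearby endpoints. Conversely, a limit of perturbed crossings is an interval on which $a\le v\le b$, with end values $a$ and $b$. It is a crossing because $a$ and $b$ are not local extreme values. Distinct perturbed crossings have disjoint interiors and so cannot have the same limit. This proves the claim.

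By equicontinuity there are non-increasing functions $M_k\colon(0,1)\to[1,\infty)$ with $N_{k,a,b}(\psi;I)\le(1+|I|)\,M_k(b-a)$ for all $\psi\in\mathfrak X$. For $\psi\in\mathscr A$ put
$$L(\psi;I)=\sum_{k\ge1}2^{-k}\iint_{0<a<b<1}\frac{N_{k,a,b}(\psi;I)}{M_k(b-a)}\,da\,db\in[0,\infty].$$
This is additive over adjacent intervals, and $L(\psi\circ\alpha;I)=L(\psi;\alpha(I))$ for every monotone surjection $\alpha$ of $\mathbb R$. Indeed, both statements hold for the integrands once countably many levels are excluded. Since the $u_k$ separate points, $L(\psi;I)=0$ if and only if $\psi$ is constant on $I$. Every half-line contains infinitely many crossings, so $L(\psi;I)\to\infty$ as $I$ increases to a half-line. Finally, for $\psi\in\mathfrak X$, dominated convergence shows that $L$ is finite and jointly continuous in $\psi$ and the endpoints of $I$.

For $\psi\in\mathfrak X$ let $\ell_\psi(t)=L(\psi;[0,t])$ if $t\ge0$, and $\ell_\psi(t)=-L(\psi;[t,0])$ if $t\le0$. This non-decreasing surjection has the same intervals of constancy as $\psi$, so $\psi=\psi^*\circ\ell_\psi$ for a unique curve $\psi^*\in\mathscr A$. Additivity gives (2.1).

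To see that $\psi\mapsto\psi^*$ is continuous, let $\psi_n\to\psi$ and $r_n\to r$, and write $r_n=\ell_{\psi_n}(t_n)$. The $t_n$ are bounded, and each of their limit points $t$ satisfies $\ell_\psi(t)=r$. Hence $\psi_n^*(r_n)=\psi_n(t_n)\to\psi^*(r)$. The set $\mathfrak Y=\{\psi^*:\psi\in\mathfrak X\}$ is therefore compact, and by (2.1) it is invariant and minimal.

We have $L(\psi^*;I)=|I|$ for all $I$, which gives (N1) and (N2). For (N3), let $\varepsilon>0$. By (N1) and compactness, $\delta=\min_{\psi\in\mathfrak Y}\operatorname{diam}\psi([0,\varepsilon])$ is positive. If $I'\subseteq I$ is short enough that $\operatorname{diam}\chi(I')<\delta$ for all $\chi\in\mathfrak Y$, then $\alpha(I')$ has length less than $\varepsilon$. ∎

The curve $\phi^*$ is injective, so the minimal flow on $\mathfrak Y$ has no periodic or fixed points. The minimal sets $\mathfrak Y$ and $J\mathfrak Y$ are either equal or disjoint. In the first case we call $\mathfrak Y$ *reversible*.

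### 2.3. Proof of Theorem 2.5

Suppose first that $S=S^2$. It suffices to show that $\mathfrak Y$ is reversible, for if $J\phi^*=\psi^*$ then $\psi=\phi\circ\ell_\phi^{-1}\circ(-\ell_\psi)$.

Fix $T>0$ and let $\Gamma=\phi^*([-T,T])$. Choose a closed neighbourhood $N$ of $\Gamma$ which omits $\phi^*(T+1)$. By minimality there is $B$ such that no element of $\mathfrak Y$ stays in $N$ for time $B$. The set
$$\mathcal P=\{(\psi,r)\in\mathfrak Y\times[0,B]:\psi([0,r])=\Gamma\}$$
is nonempty and compact.

*Step 1. For each $(\psi,r)\in\mathcal P$ there are $(\chi,r')\in\mathcal P$ and a continuous $\alpha\colon[0,r']\to[0,r]$ such that*
$$\alpha(0)=r,\qquad\alpha(r')=0,\qquad\chi|_{[0,r']}=\psi\circ\alpha.\tag{2.2}$$

We first find $\chi\in\mathfrak Y$, $r'\le B$ and $\alpha$ satisfying (2.2) when $\psi\in\mathfrak Y$ is any injective curve with $\psi([0,r])\subset\operatorname{int}N$. By the Schoenflies theorem the arc $\psi([0,r])$ has arbitrarily small open neighbourhoods $W\subset N$ whose complement $D_3$ is a closed disc. Let $D_1,D_2\subset W$ be small disjoint closed discs centred at $\psi(0)$ and $\psi(r)$. By recurrence there is $\tau>r$ such that $\psi|_{[\tau,\tau+r]}$ runs within $W$ from $\operatorname{int}D_1$ to $\operatorname{int}D_2$.

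We close up the curve as in [BM, §2.3]. Let $D_0\subset\operatorname{int}D_1$ be a closed disc centred at $\psi(0)$ which misses $\psi([r,\tau+r])$. Let $t_0$ be the last time before $r$, and $t_1$ the first time after $\tau+r$, at which $\psi$ lies in $D_0$. Together with an arc in $D_0$, the arc $\psi|_{[t_0,t_1]}$ forms a Jordan curve. Apply Proposition 2.6 to its subarcs $\psi|_{[t_0,r]}$ and $\psi|_{[\tau,\tau+r]}$, and stop the resulting subarc when it first reaches $D_1$. We obtain an arc of $\psi$ which runs forwards from $D_2$ to $D_1$ within $W$, and so has duration less than $B$.

Now shrink $W,D_1,D_2$ and pass to a limit. This gives $\chi\in\mathfrak Y$ and $r'\le B$ with $\chi(0)=\psi(r)$, $\chi(r')=\psi(0)$ and $\chi([0,r'])\subseteq\psi([0,r])$. Take $\alpha=(\psi|_{[0,r]})^{-1}\circ\chi$.

For a general $(\psi,r)\in\mathcal P$, approximate $\psi$ by translates of $\phi^*$, apply the preceding construction, and pass to a limit using (N3) and the Arzelà–Ascoli theorem. The limit satisfies (2.2). Since $\alpha$ is onto $[0,r]$, we have $(\chi,r')\in\mathcal P$.

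*Step 2. For some $(\psi,r)\in\mathcal P$, the map $\alpha$ is a homeomorphism.*

Define
$$V_n(\psi,r)=\max_{0\le t_0\le\dots\le t_n\le r}\ \sum_{i=1}^n d\big(\psi(t_{i-1}),\psi(t_i)\big).$$
Choose $(\psi,r)\in\mathcal P$ maximising the continuous function $\sum_n2^{-n}V_n$, and take $\chi,r',\alpha$ from Step 1. By the intermediate value theorem $V_n(\chi,r')\ge V_n(\psi,r)$ for every $n$. By maximality, equality holds for every $n$.

Suppose that $\alpha$ fails to be non-increasing. Using (N1) we find $p<p'$ such that $x=\alpha(p)<y=\alpha(p')$ and $\delta=d(\psi(x),\psi(y))>0$. Take any non-increasing list $t_n,\dots,t_0$ in $[0,r]$, insert $y$ in its proper place, and replace this entry by the three entries $y,x,y$. The function $\alpha$ takes the values of the new list in order, because it runs from $r$ down to $x$, then to $y$, then down to $0$. By the triangle inequality,
$$V_{n+3}(\psi,r)=V_{n+3}(\chi,r')\ge V_n(\psi,r)+2\delta\qquad\text{for all }n.$$
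But uniform continuity gives $V_n(\psi,r)=o(n)$, a contradiction. So $\alpha$ is non-increasing, and by (N1) it is strictly decreasing.

*Step 3. Passage to the limit.*

Let $T\to\infty$. The function $(\phi^*|_{[-T,T]})^{-1}\circ\psi$ maps $[0,r]$ onto $[-T,T]$, so $r\to\infty$ by (N3). Translate $\psi$ by $r/2$ and $\chi$ by $\alpha^{-1}(r/2)$. The translated curves are related by decreasing homeomorphisms which fix $0$ and have range $[-r/2,r/2]$. By (N3) these maps and their inverses have a common modulus of continuity. Their domains therefore exhaust $\mathbb R$, and a subsequence converges to a decreasing homeomorphism $\alpha_\infty$ of $\mathbb R$, with $\chi_\infty=\psi_\infty\circ\alpha_\infty$ for some $\psi_\infty,\chi_\infty\in\mathfrak Y$. By (N2), $\chi_\infty=J\psi_\infty$. Hence $\mathfrak Y$ is reversible.

If $S=\mathbb{RP}^2$, the lifts to $S^2$ of the elements of $\mathfrak X$ form a Bebutov shift. A minimal subset of it projects onto $\mathfrak X$, and so contains a lift of $\phi$. This lift is injective and uniformly recurrent. Apply the case already proved, and project. ∎

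### 2.4. Generic curves do not branch

We return to an arbitrary surface $S$. A *strand* is a continuous map $a\colon[-4,4]\to\mathbb C$ with $|a(t)-t|<\frac12$ for all $t$. Suppose that $|z|<3$ and that $z$ is not on $a$. Then $a(4)-z$ has positive real part and $a(-4)-z$ has negative real part. Let $\theta(t)$ be the continuous argument of $a(t)-z$ with $|\theta(4)|<\pi/2$, and let $m(a,z)$ be the odd integer with $|\theta(-4)-m(a,z)\pi|<\pi/2$. This integer is locally constant in $(a,z)$ wherever it is defined.

The next lemma says that one of any three disjoint strands lies between the other two.

**Lemma 2.9.** *Three pairwise disjoint strands can be labelled $a,b,c$ so that $m(a,b(0))\ne m(c,b(0))$.*

*Proof.* Let $a,b$ be disjoint strands. The real part of $a(s)-b(t)$ is positive on the triangle $s-t\ge1$ and negative on the triangle $s-t\le-1$. So $a(s)-b(t)$ has a continuous argument $\theta(s,t)$ on $[-4,4]^2$ which is within $\pi/2$ of $0$ on the first triangle, and within $\pi/2$ of $m\pi$ on the second, where $m=m(a,b(0))$. Since $\theta(0,t)-m\pi$ is an argument of $b(t)-a(0)$, we get
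$$m(b,a(0))=-m(a,b(0)).$$
If the lemma were false, then $\mu_b=m(a,b(0))$ would depend only on $b$, and we would have $\mu_a=-\mu_b=\mu_c=-\mu_a$. This is impossible for odd integers. ∎

Let $\xi\in\mathfrak Y$ be injective and let $\rho>0$. Arcs in surfaces are tame, so there is a homeomorphism $h$ from an open subset of $S$ onto $\mathbb C$ with $h(\xi(\rho t))=t$ for $|t|\le4$. The curves $\psi\in\mathfrak Y$ for which $\hat\psi(t)=h(\psi(\rho t))$ is defined on $[-4,4]$ and is a strand form an open neighbourhood $U$ of $\xi$. We call $(h,U)$ a *window* at $\xi$ of scale $\rho$.

**Proposition 2.10.** *There is a residual shift-invariant set $\Omega\subseteq\mathfrak Y$ of injective curves such that, if $\psi,\chi\in\Omega$ and $\psi(0)=\chi(0)$, then $\chi=\psi$ or $\chi=J\psi$.*

*Proof.* Say that $\psi$ is *unbranched at $t$* if every $\chi\in\mathfrak Y$ with $\chi(0)=\psi(t)$ maps some neighbourhood of $0$ into the image under $\psi$ of a compact interval. Let $\Omega$ be the invariant set of injective curves which are unbranched at every $t$.

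The injective curves form a $G_\delta$ set, which is dense because it contains the orbit of $\phi^*$. To prove that $\Omega$ is residual, it is enough to show that a generic curve is unbranched at all $t\in[-1,1]$, and then to intersect over integer translates. Countably many windows of scale $1$ cover a dense open subset of $\mathfrak Y$, so we may work in one of them, say $(h,U)$.

Choose $\eta>0$ such that every $\chi\in\mathfrak Y$ with $|h(\chi(0))|\le\frac32$ satisfies $|h(\chi(s))|<2$ for $|s|\le\eta$. For $\varepsilon>0$, let $E_\varepsilon$ be the set of $\psi\in U$ for which there exist $\chi\in\mathfrak Y$ and $|s|\le\eta$ with
$$\chi(0)\in\psi([-1,1]),\qquad\operatorname{dist}\big(h(\chi(s)),\hat\psi([-4,4])\big)\ge\varepsilon.$$
This set is closed in $U$. It suffices to show that it has empty interior.

Otherwise it contains three translates $\sigma^{\tau_i}\phi^*$, with $|\tau_i-\tau_j|>8$ for $i\ne j$, whose strands are at uniform distance less than $\varepsilon$ from one another. These strands are pairwise disjoint. Label them $a,b,c$ as in Lemma 2.9, put $\Delta(z)=m(a,z)-m(c,z)$, and let $\chi,s$ be as above for the curve with strand $b$. The function $\Delta$ is a nonzero constant on $b([-1,1])$, so $\Delta(h(\chi(0)))\ne0$. The straight-line homotopy from $a$ to $c$ avoids $h(\chi(s))$, so $\Delta(h(\chi(s)))=0$.

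Approximating $\chi$ by a translate of $\phi^*$, we find an interval $I$ such that the arc $h(\phi^*(I))$ lies in $\{|z|<2\}$, its endpoints lie on neither $a$ nor $c$, and $\Delta$ takes different values at them. This arc must meet $a$ or $c$. Since $\phi^*$ is injective, $I$ meets the corresponding interval $[\tau_i-4,\tau_i+4]$ without being contained in it. Thus $I$ contains one of the times $\tau_i\pm4$. But $|h\circ\phi^*|>3$ at those times, a contradiction. So $\Omega$ is residual.

Now let $\psi,\chi\in\Omega$ with $\psi(0)=\chi(0)$. As both curves are injective and unbranched, the sets $A=\chi^{-1}(\psi(\mathbb R))$ and $A'=\psi^{-1}(\chi(\mathbb R))$ are open, and $\alpha=\psi^{-1}\circ\chi\colon A\to A'$ is a homeomorphism. Suppose that the component of $A$ containing $0$ has a finite endpoint $s_*$. On that component $\alpha$ is monotone, so it has a limit at $s_*$. A finite limit would give $s_*\in A$. An infinite limit would make $\psi$ converge at one end of $\mathbb R$, contrary to minimality. Hence $A=\mathbb R$, and likewise $A'=\mathbb R$. By (N2), $\alpha(t)=\pm t$. ∎

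A *cell* will mean a set homeomorphic to $[0,1]^2$. We call $\mathfrak Y$ *thick* if every nonempty open subset contains a compact connected set $C$ such that:

- $C$ contains three points of $\Omega$ lying on distinct orbits;
- $\bigcup_{t\in\mathbb R}\sigma^tC$ is a countable union of cells.

**Proposition 2.11.** *If $\mathfrak Y$ is thick, then $\mathfrak Y$ is a closed surface, and*
$$\Omega'=\{\psi\in\mathfrak Y:\text{ every }\chi\in\mathfrak Y\text{ with }\chi(0)=\psi(0)\text{ equals }\psi\text{ or }J\psi\}$$
*is residual.*

*Proof.* Throughout, $\operatorname{ev}$ is restricted to $\mathfrak Y$. Let $\mathcal O\subseteq\mathfrak Y$ be nonempty and open. We first show that $\operatorname{ev}(\mathcal O)$ has nonempty interior in $S$.

Choose an injective $\xi\in\mathcal O$. As $\xi\ne J\xi$, we may shrink $\mathcal O$ so that $\mathcal O\cap J\mathcal O=\varnothing$. Take a window $(h,U)$ at $\xi$ of small scale $\rho$, and an open set $U'$ with $\xi\in U'\subseteq U$ and $\sigma^tU'\subseteq\mathcal O$ for $|t|\le4\rho$. Take $C\subseteq U'$ as in the definition of thickness. By Proposition 2.10 its three distinguished points have pairwise disjoint strands. By Lemma 2.9, two of these strands $a,c$ satisfy $m(a,z)\ne m(c,z)$ for all $z$ in a nonempty open set. Since $C$ is connected, every such $z$ lies on the strand of some element of $C$. Thus the compact set
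$$P=\bigcup_{|t|\le4\rho}\sigma^tC\subseteq\mathcal O$$
has the property that $\operatorname{ev}(P)$ contains a nonempty open set $W_0\subseteq S$. It follows in particular that preimages of meagre sets under $\operatorname{ev}$ are meagre.

Next let $K,K'\subseteq\mathfrak Y$ be compact sets with $K'\cap(K\cup JK)=\varnothing$. We claim that $\operatorname{ev}(K)\cap\operatorname{ev}(K')$ is nowhere dense. Suppose that it contains a nonempty open set $W$. Choose open sets $\mathcal U\supseteq K$ and $\mathcal U'\supseteq K'$ with $\mathcal U'\cap(\mathcal U\cup J\mathcal U)=\varnothing$, and a dense $G_\delta$ set $\Omega_1\subseteq\Omega$. For every nonempty open $W'\subseteq W$, the set $\mathcal U\cap\Omega_1\cap\operatorname{ev}^{-1}(W')$ is nonmeagre, so its image is nonmeagre. The set $\operatorname{ev}(\mathcal U\cap\Omega_1)$ is analytic and hence has the Baire property, so it is residual in $W$. The same holds for $\operatorname{ev}(\mathcal U'\cap\Omega_1)$. These two sets therefore meet, contradicting Proposition 2.10.

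Countably many such products $K\times K'$ cover all pairs $(\psi,\chi)$ with $\chi\notin\{\psi,J\psi\}$. So the complement of $\Omega'$ lies in the preimage of a meagre set, and $\Omega'$ is residual.

Finally, $\operatorname{ev}^{-1}(W_0)\cap\Omega'$ is contained in the closed set $P\cup JP$, and hence so is the nonempty open set $\operatorname{ev}^{-1}(W_0)$. The set $JP$ is either contained in $\mathfrak Y$ or disjoint from it. In both cases $\operatorname{ev}^{-1}(W_0)$ is covered by countably many cells in $\mathfrak Y$, and by Baire's theorem one of them has nonempty interior. So some point of $\mathfrak Y$ has an open neighbourhood homeomorphic to $\mathbb R^2$. By minimality every point does. The space $\mathfrak Y$ is compact, and it is connected because it has a dense orbit. ∎

### 2.5. Comparison with a Kronecker flow

An *equivalence* from a Kronecker flow $(H,\iota)$ to $\mathfrak Y$ is a homeomorphism $Q\colon H\to\mathfrak Y$ such that, for each $x$, we have $Q(x+\iota(t))=\sigma^{\rho_x(t)}Q(x)$ for some increasing homeomorphism $\rho_x$ of $\mathbb R$. If an equivalence exists then $\iota$ is injective.

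Suppose that $\phi$ is almost periodic. Identify $\mathfrak X$ with a Kronecker flow $(G,\iota)$ in which $\phi$ is the zero element. Proposition 2.8 gives a continuous surjection $q\colon G\to\mathfrak Y$ and a continuous function $c$ such that
$$q(g+\iota(t))=\sigma^{c(g,t)}q(g),\qquad c(g,t+r)=c(g,t)+c(g+\iota(t),r),$$
and each $c(g,\cdot)$ is a non-decreasing surjection of $\mathbb R$. For a quotient group of $G$ we write $\operatorname{pr}$ for the projection, and denote $\operatorname{pr}\circ\iota$ again by $\iota$.

**Proposition 2.12.** *If $\phi$ is almost periodic, then there are a closed subgroup $K\subseteq G$, an equivalence $Q\colon G/K\to\mathfrak Y$ and a continuous $\beta\colon G\to\mathbb R$ such that $q(g)=Q\big(\operatorname{pr}(g)+\iota(\beta(g))\big)$ for all $g$.*

*Proof.* By compactness there is $T>0$ with $c(g,T)\ge1$ for all $g$. The compact set
$$D=\{g'-g:q(g)=q(g')\}$$
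does not contain $\iota(T)$, since $\mathfrak Y$ has no periodic points. By minimality there is $C>0$ such that $D$ contains no orbit segment of duration $C$. Put $B=\max_gc(g,C)$.

Suppose that $q(g)=q(g')$. We claim that $c(g',t+C)\ge c(g,t)$ for all $t$. If this fails at $t$, then for each $r\in[0,C]$ the function $u\mapsto c(g',u+r)-c(g,u)$ is nonnegative at $0$ and negative at $t$. It therefore vanishes somewhere, which gives $g'-g+\iota(r)\in D$. This contradicts the choice of $C$. By the claim and its symmetric counterpart,
$$|c(g',t)-c(g,t)|\le B\qquad\text{for all }t.\tag{2.3}$$

Let $\Lambda$ be the set of $y\in G$ for which there is a bounded function $a(\cdot,y)\colon G\to\mathbb R$ with
$$q(x+y)=\sigma^{a(x,y)}q(x)\qquad\text{for all }x\in G.$$
Because $\mathfrak Y$ has no periodic points, $a(\cdot,y)$ is unique and has closed graph, so it is continuous. The set $\Lambda$ is a subgroup containing $\iota(\mathbb R)$, and
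$$a(x,\iota(t))=c(x,t),\qquad a(x,y+y')=a(x,y)+a(x+y,y').$$
By (2.3) and the density of the orbit of $g$, we have $D\subseteq\Lambda$ and $|a|\le B$ on $G\times D$. If $q(x)$ and $q(x')$ lie on the same orbit, then $q(x')=q(x+\iota(t))$ for some $t$, so $x'-x\in D+\iota(\mathbb R)$. In particular $\Lambda=D+\iota(\mathbb R)$.

Integration against Haar measure defines a homomorphism $\mu(y)=\int_Ga(x,y)\,dx$ from $\Lambda$ to $\mathbb R$. It satisfies $\mu(\iota(t))=\bar ct$ for some $\bar c>0$. Let $K=\ker\mu$, so that $\Lambda=K+\iota(\mathbb R)$. If $y+\iota(t)\in K$ with $y\in D$, then $|t|\le B/\bar c$. Hence $a$ is bounded on $G\times K$.

If $k_n\in K$ and $k_n\to k$, then boundedness and uniqueness show that $k\in\Lambda$ and that $a(\cdot,k_n)\to a(\cdot,k)$ pointwise. By dominated convergence $k\in K$. So $K$ is closed, and $a$ is continuous on $G\times K$, being bounded with closed graph.

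Using Haar measure on $K$, define
$$A(x,r)=\frac1T\int_r^{r+T}\!\!\int_Ka(x,k+\iota(t))\,dk\,dt,\qquad\widetilde Q(x)=\sigma^{A(x,0)}q(x).$$
The cocycle identity gives $\widetilde Q(x+k)=\widetilde Q(x)$ for $k\in K$, and
$$\widetilde Q(x+\iota(r))=\sigma^{A(x,r)}q(x),\qquad\frac{\partial A}{\partial r}=\frac1T\int_Kc(x+k+\iota(r),T)\,dk\ge\frac1T.$$
Thus $\widetilde Q$ induces a continuous surjection $Q\colon G/K\to\mathfrak Y$ which maps each orbit increasingly and bijectively onto an orbit. If $\widetilde Q(x)=\widetilde Q(x')$, then $x'-x\in\Lambda=K+\iota(\mathbb R)$. So $\operatorname{pr}(x)$ and $\operatorname{pr}(x')$ lie on one orbit, and must be equal. Hence $Q$ is an equivalence. The equation $A(g,\beta(g))=0$ defines the required continuous function $\beta$. ∎

We next straighten the involution $J$. We use the theorem of Bohr and van Kampen [vK]: a continuous map from a compact connected abelian group to the unit circle is the product of a character and a function $e^{iw}$, with $w$ real and continuous. For related normal forms of homeomorphisms of solenoids, see [Kw].

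**Lemma 2.13.** *Suppose that $\mathfrak Y$ is reversible and that $Q\colon H\to\mathfrak Y$ is an equivalence. Then there is an equivalence $Q'\colon H\to\mathfrak Y$ with $Q'(-x)=JQ'(x)$, such that $Q(x)=Q'(x-x_0+\iota(\beta'(x)))$ for some $x_0\in H$ and some continuous $\beta'\colon H\to\mathbb R$.*

*Proof.* The involution $j=Q^{-1}JQ$ satisfies $j(x+\iota(t))=j(x)-\iota(s(x,t))$, where $s(x,\cdot)$ is an increasing homeomorphism fixing $0$. Let $\gamma$ be a character of frequency $\lambda\ne0$. Write $\gamma\circ j=\gamma'e^{i\lambda w}$, with $w$ real and continuous and $\gamma'$ a character, say of frequency $-\nu\lambda$. Comparing arguments along an orbit gives
$$s(x,t)=\nu t-w(x+\iota(t))+w(x).$$
Here $\nu>0$, and $j^2=\mathrm{id}$ gives $t=\nu^2t+O(1)$. So $\nu=1$.

It follows that $j(x)+x-\iota(w(x))$ is constant along orbits, and therefore constant. The group $H$ is connected and hence divisible, so we may write this constant as $2x_0$. After replacing $Q$ by $Q(x_0+\cdot)$ and translating $w$ accordingly, we have
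$$j(x)=-x+\iota(w(x)).$$
Then $j^2=\mathrm{id}$ implies $w\circ j=w$. Put $p(x)=x-\iota(w(x)/2)$. We have
$$p(j(x))=-p(x),\qquad p(x+\iota(t))=p(x)+\iota\Big(\frac{t+s(x,t)}2\Big).$$
So $p$ maps each orbit increasingly onto itself and is a homeomorphism. Take $Q'=Q\circ p^{-1}$. ∎

We call an equivalence $Q$ *adapted* if either $\mathfrak Y$ is not reversible, or $Q(-x)=JQ(x)$ for all $x$. In the second case $\operatorname{ev}\circ Q$ is even.

**Lemma 2.14.** *If $\mathfrak Y$ is thick and $Q\colon\mathbb T^2\to\mathfrak Y$ is an adapted equivalence, then $f=\operatorname{ev}\circ Q$ is as in case (2) of Theorem 2.3 when $\mathfrak Y$ is reversible, and as in case (1) otherwise.*

*Proof.* If a fibre of $f$ were not totally disconnected, it would contain a nondegenerate continuum inside a small flow box of the linear flow. By (N1) this continuum does not lie in a single orbit segment of the box. It therefore meets all segments in some nondegenerate interval of them, and so meets the dense orbit of $Q^{-1}(\phi^*)$ more than once. This contradicts the injectivity of $\phi^*$. So the fibres of $f$ are totally disconnected. In the reversible case the fibres of the induced map on $\mathbb T^2/\pm$ are quotients of these compact sets by an involution, and are also totally disconnected.

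Proposition 2.11 shows that the points with singleton fibres are dense, for the induced map in the reversible case and for $f$ itself otherwise. Theorem 2.7 completes the proof. ∎

### 2.6. Proof of Theorem 2.4

The continuum $\mathfrak Y$ is a continuous image of $X$, so it is locally connected and hence locally arcwise connected. We show that it is thick.

Let $\mathcal O$ be an open neighbourhood of a point $\xi\in\mathfrak Y$. By the Whitney–Bebutov theorem on local sections [NS], there are a set $\Sigma\ni\xi$ and $\varepsilon>0$ such that $(t,\psi)\mapsto\sigma^t\psi$ maps $(-\varepsilon,\varepsilon)\times\Sigma$ homeomorphically onto an open set. Then $\Sigma$ is locally arcwise connected, so after shrinking it we may assume that it is arcwise connected and contained in $\mathcal O$.

Every orbit is meagre, since the flow is minimal and has no periodic points. As $\Omega$ is residual and invariant, $\Sigma$ contains three points of $\Omega$ on distinct orbits. Let $C$ be a union of two arcs in $\Sigma$ joining them. An arc in $\Sigma$ sweeps out a cell in time $\varepsilon/2$, so $\bigcup_t\sigma^tC$ is a countable union of cells. Thus $\mathfrak Y$ is thick, and by Proposition 2.11 it is a closed surface.

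It is classical that a minimal flow on a closed surface is topologically equivalent to an irrational linear flow on $\mathbb T^2$ (see [ABZ], and [Gu] for the passage from continuous to smooth flows). So there is an equivalence $Q\colon\mathbb T^2\to\mathfrak Y$, which by Lemma 2.13 we may take to be adapted. Put $f=\operatorname{ev}\circ Q$ and $z=Q^{-1}(\phi^*)$. Since $\phi(t)=\operatorname{ev}(\sigma^{\ell_\phi(t)}\phi^*)$ and $\ell_\phi$ is a homeomorphism, $\phi$ has the stated form. Lemma 2.14 gives the description of $f$. ∎

### 2.7. Proof of Theorem 2.3

By Proposition 2.12 and Lemma 2.13 there are a quotient $H$ of $G$, an adapted equivalence $Q\colon H\to\mathfrak Y$, a point $z\in H$ and a continuous $\beta\colon G\to\mathbb R$ with
$$q(g)=Q\big(z+\operatorname{pr}(g)+\iota(\beta(g))\big).$$
Put $f=\operatorname{ev}\circ Q$ and $b=\beta\circ\iota$. Then $\phi(t)=f(z+\iota(t+b(t)))$ and $\widehat H\subseteq\widehat G$. The function $t+b(t)$ is injective and $b$ is bounded, so $t+b(t)$ is strictly increasing. The group $\widehat H$ is not cyclic, and we distinguish two cases.

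*Suppose that $\widehat H$ has rank at least two.* Choose a homomorphism $\widehat H\to\mathbb R$ which is not a multiple of the inclusion, and let $\kappa\colon\mathbb R\to H$ be its dual. The kernel of $(t,s)\mapsto\iota(t)+\kappa(s)$ is a closed subgroup of $\mathbb R^2$ containing no line, so it is discrete. Hence this map is locally injective, and $\kappa(s)\in\iota(\mathbb R)$ for only countably many $s$.

Given a nonempty open subset of $H$, choose a small $s>0$ with $\kappa(s),\kappa(2s)\notin\iota(\mathbb R)$. By Baire's theorem we can then choose $x$ such that $x+\kappa([0,2s])$ lies in the given set and the points $x$, $x+\kappa(s)$, $x+\kappa(2s)$ all lie in $Q^{-1}(\Omega)$. These points are on distinct orbits. By local injectivity, the union of the orbits through $x+\kappa([0,2s])$ is a countable union of cells. So $\mathfrak Y$ is thick.

By Proposition 2.11 the compact connected abelian group $H$ is a surface, and so $H\cong\mathbb T^2$. Lemma 2.14 gives case (1) or case (2).

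*Suppose that $\widehat H$ has rank one.* Then $H$ is a solenoid, so $\mathfrak Y$ is homeomorphic to an inverse limit of circles. A map from an inverse limit of compact metric spaces to a manifold is homotopic to one which factors through a term of the system [MS]. Thus $\operatorname{ev}\colon\mathfrak Y\to S$ is homotopic to a map which factors through a circle. By the homotopy lifting property it lifts to a map $E\colon\mathfrak Y\to\widetilde S$, where $\widetilde S$ is a covering surface of $S$ with cyclic fundamental group.

The surface $\widetilde S$ is a sphere, plane, annulus, projective plane or Möbius band, so it embeds in $S^2$ or $\mathbb{RP}^2$. Apply Theorem 2.5 to the injective uniformly recurrent curve $t\mapsto E(\sigma^t\phi^*)$, and project to $S$. We find that $\phi^*\circ\alpha\in\mathfrak Y$ for some non-increasing surjection $\alpha$. By (N2), $\mathfrak Y$ is reversible.

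Since $Q$ is adapted, $Q(-x)=JQ(x)$, and $f$ is even. By Proposition 2.10, case (3) holds with $R=Q^{-1}(\Omega)$. ∎

## 3. Applications

### 3.1. Self-intersection within a bounded time

**Corollary 3.1.** *Let $\Phi$ be a minimal flow on a compact locally connected metric space $X$, and let $F\colon X\to S$ be continuous. Suppose that $S$ is neither a sphere nor a torus, or that $F$ is not surjective. Then there is $L>0$ such that no curve $t\mapsto F(\Phi^tx)$ is injective on any interval of length $L$.*

*Proof.* Let $X_n$ be the closed set of points $x$ such that $F(\Phi^sx)=F(\Phi^tx)$ for some $s,t\in[-n,n]$ with $|s-t|\ge1/n$. By Theorem 2.4 these sets cover $X$, so one of them has nonempty interior. By minimality every orbit visits this interior with uniformly bounded gaps. ∎

The closure of a one-parameter subgroup of a torus is a torus. So the corollary applies to every quasi-periodic curve in the plane, and in particular to every trigonometric polynomial $\sum_{k=1}^nc_ke^{i\lambda_kt}$ with real frequencies. It also applies to quasi-periodic curves in $\mathbb{RP}^2$. The sphere and the projective plane, which behave alike in the Poincaré–Bendixson theorem, therefore give different answers to Question 1.1.

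### 3.2. Injective entire almost periodic functions

Case (3) of Theorem 2.3 occurs for every solenoid and on every surface, and in the plane it is compatible with analyticity. The following is the usual embedding of an arc-like continuum by successive approximation, carried out with polynomial maps.

**Proposition 3.2.** *Let $(H,\iota)$ be a solenoid. There is a continuous even map $f\colon H\to\mathbb C$ which induces an embedding of $H/\pm$, such that every curve $t\mapsto f(z+\iota(t))$ extends to an entire function. This curve is injective on $\mathbb R$ whenever $2z\notin\iota(\mathbb R)$.*

*Proof.* Choose characters $\gamma_1,\gamma_2,\dots$ generating $\widehat H$, with $\gamma_n=\gamma_{n+1}^{p_n}$, and let $x_n=\operatorname{Re}\gamma_n$. Then $x_n=\mathsf T_n(x_{n+1})$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $p_n$. If $x_n(z)=x_n(z')$ for all $n$, then $\gamma_n(z')=\gamma_n(z)^{\pm1}$ for each $n$. One sign occurs infinitely often, and hence works for all $n$. So $z'=\pm z$.

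Define polynomial automorphisms of $\mathbb R^2$ by $P_1=\mathrm{id}$ and
$$P_{n+1}(x,y)=P_n\big(\mathsf T_n(x)+y,\ \varepsilon_nx\big),$$
where the numbers $\varepsilon_n>0$ will be chosen inductively. Put $f_n=P_n(x_n,0)$. On the compact set
$$E_n=\Big\{(z,z'):\max_{k\le n}|x_k(z)-x_k(z')|\ge1/n\Big\}$$
we have $x_n(z)\ne x_n(z')$, so $|f_n(z)-f_n(z')|\ge\delta_n$ for some $\delta_n\in(0,1)$. Since $f_{n+1}=P_n(x_n,\varepsilon_nx_{n+1})$, we can choose $\varepsilon_n$ so that
$$|f_{n+1}-f_n|\le2^{-n-2}\min(\delta_1,\dots,\delta_n).$$
Each $x_k(z+\iota(t))$ is a cosine, which is bounded on horizontal strips uniformly in $z$. So we may also require this estimate for the holomorphic extensions of the coordinates of $(f_{n+1}-f_n)(z+\iota(t))$ to $|\operatorname{Im}t|\le n$.

The limit $f=\lim f_n$, regarded as a map into $\mathbb C$, is even and is entire along orbits. It satisfies $|f-f_n|\le\delta_n/4$, so it separates every pair in $\bigcup_nE_n$, that is, every pair with $z'\ne\pm z$. The last assertion follows from the injectivity of $\iota$. ∎

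Points $z$ with $2z\notin\iota(\mathbb R)$ exist, because $H$ is divisible and $\iota(\mathbb R)$ is meagre. The resulting injective curves are uniform limits of trigonometric polynomials, each of which intersects itself by Corollary 3.1.

### 3.3. Frequency modules

**Theorem 3.3.** *Let $M$ be a countable subgroup of $\mathbb R$. If $S$ is a sphere or a torus, then $M$ is the frequency module of an injective almost periodic curve on $S$ if and only if $M$ is not cyclic. For every other surface, this holds if and only if $M$ contains a non-cyclic subgroup of rank one.*

*Proof.* Necessity follows from Theorem 2.3. For sufficiency, note that a non-cyclic subgroup of $\mathbb R$ either has rank one or contains a copy of $\mathbb Z^2$. Let $(G,\iota)$ be the Kronecker flow with $\widehat G=M$. By the examples in §1 and Proposition 3.2, there are a quotient $H$ of $G$, which is a solenoid or $\mathbb T^2$, and a continuous $f\colon H\to S$ such that $f(x)=f(y)$ implies $y=\pm x$. Choose $z\in H$ with $2z\notin\iota(\mathbb R)$.

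List the characters of $G$ as $\gamma_n$, with frequencies $\lambda_n$. Choose $\varepsilon_n>0$ with $\sum\varepsilon_n(1+|\lambda_n|)<1$, and put
$$\beta=\sum_n\varepsilon_n\operatorname{Re}\gamma_n,\qquad F(g)=f\big(z+\operatorname{pr}(g)+\iota(\beta(g))\big).$$
The function $t+\beta(\iota(t))$ is strictly increasing, so $F\circ\iota$ is injective.

It remains to check that $F$ has no nonzero period $k$. If $F(g+k)=F(g)$, then either
$$\operatorname{pr}(k)=\iota\big(\beta(g)-\beta(g+k)\big)\qquad\text{or}\qquad2z+\operatorname{pr}(2g+k)\in\iota([-2,2]).$$
The second alternative holds on a nowhere dense set of $g$, because $g\mapsto\operatorname{pr}(2g)$ is an open map. So for a period $k$ the first alternative holds for all $g$. Then $\beta(g)-\beta(g+k)$ is constant, and by integration it is zero. All Fourier coefficients of $\beta$ are nonzero, so $k=0$. ∎

### 3.4. Self-avoiding Bebutov shifts

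A Bebutov shift is *self-avoiding* if all its elements are injective. Bochi and Morris ask for a classification of the minimal self-avoiding shifts on the sphere [BM, §2.5]. Our results exclude two large classes of flows from any such classification.

**Corollary 3.4.** *Let $S$ be a surface other than the torus, and let $\mathfrak X\subseteq C(\mathbb R,S)$ be a minimal self-avoiding Bebutov shift. Then $\mathfrak X$ is not locally connected and contains no almost periodic curve.*

*Proof.* Otherwise §2.6 or §2.7 applies. As $S$ is not a torus, $\mathfrak Y$ is reversible and has an adapted equivalence $Q$. The curve $Q(0)=JQ(0)$ is even, so any $\psi\in\mathfrak X$ with $\psi^*=Q(0)$ fails to be injective. ∎

## 4. Generalisations and directions for future work

Theorems 2.3 and 2.4 treat curves whose hulls are groups or are locally connected. Propositions 2.8 and 2.10 need only uniform recurrence, so it is natural to ask what happens for other classes of minimal flows. We do not know whether every injective curve with distal hull is a time change of one of the curves in Theorem 2.3. The proof of Proposition 2.12 uses the group structure in an essential way.

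In case (3) of Theorem 2.3 we describe $f$ on a residual set, but we do not determine which further identifications it may make on the complement. A classification of these curves up to homeomorphism of the surface would have to include a classification of the plane embeddings of Knaster continua, which we have not attempted.
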